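\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{prop}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}

\title{\Large\bf Seasonal fractional long-memory processes with unknown periods. Sharp thresholds for selection, detection and estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the multiple seasonal fractional model when neither the number of seasonal factors nor their periods are known and the short-memory component is nonparametric. For a Gaussian series of length $n$ with at most $k$ periods among $1,\dots,S$, the size that the memory parameters of long periods must exceed for exact recovery of all the periods is shown to be
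\[
\frac1{\pi\sqrt n}\max\Big\{\sqrt{12\log S}+\sqrt{12\log k},\ \sqrt{120\log k}\Big\}.
\]
An explicit procedure succeeds above this level, and every procedure fails below it in the worst case. Both $k$ and $S$ may grow like powers of $n$. The second term comes from periods that share harmonics, and it takes over at $k\approx S^{0.214}$. The exact detection boundary, the exact minimax error for estimating all memory parameters at once, and a root-$n$ central limit theorem are also obtained. The procedure uses a bounded number of convex minimizations and a M\"obius inversion, with no search over sets of periods.
\end{abstract}

\section{Introduction}

Hourly and daily series often carry several seasonal patterns at once, and the dependence attached to each of them may be persistent. A common way to describe this is to give every period its own fractional filter. Let $X_t$ be a zero-mean stationary Gaussian process satisfying
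\begin{equation}\label{model}
\prod_{s=1}^{S}(1-B^s)^{d_s}X_t=\nu_t ,
\end{equation}
where $BX_t=X_{t-1}$ and $\nu_t$ has short memory. The set of seasonal periods of $X_t$ is $\cS=\{s:d_s\ne0\}$.

Models of this kind go back to Porter-Hudak (1990), Ray (1993) and Giraitis and Leipus (1995). Their likelihood theory is treated in Palma and Chan (2005) and Chan and Tsai (2012), and semiparametric estimation at given frequencies in Arteche and Robinson (2000) and Arteche (2020). The starting point of the present work is Reisen, Palma, Arteche and Zamprogno (2010). They considered two periods, one a multiple of the other, and proved the asymptotic normality of a log-periodogram regression that pools all the harmonics of each period.

In these works $\cS$ is fixed and known. In practice it has to be found, usually by looking at the sample autocorrelations. The closest results on that step concern one pole at an unknown frequency (Giraitis, Hidalgo and Robinson, 2001; Hidalgo, 2005) and the choice of the number of poles (Leschinski and Sibbertsen, 2019). They deal with a fixed process and take the poles one at a time. They do not tell how weak a seasonal factor can be and still be found. A factor of period $s$ has $s$ singularities, and these may be visible together when none is visible alone.

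This paper answers that question, with exact constants. There are two difficulties. First, the spectral density may have almost $n$ poles and zeros at unknown places, some closer together than $1/n$. The bias they cause in the periodogram cannot be removed by trimming known frequencies. Second, periods with a large common divisor share harmonics and can mask one another. For orthogonal designs the threshold for variable selection is $\sqrt{2\log S}+\sqrt{2\log k}$ standard errors (Genovese, Jin, Wasserman and Yao, 2012; Butucea, Ndaoud, Stepanova and Tsybakov, 2018). It is shown here that masking costs nothing as long as $\log k/\log S\le(\sqrt{10}-1)^{-2}$, and that it determines the threshold beyond this point.

The procedure draws on several earlier ideas. Delays were first located through the cepstrum by Bogert, Healy and Tukey (1963). The exponential model of Bloomfield (1973) was used for long memory by Moulines and Soulier (1999) and Hurvich and Brodsky (2001). Whittle's criterion based on the expected periodogram is due to Sykulski et al.\ (2019), and the one-step correction of an $\ell^1$ fit follows Zhang and Zhang (2014). Screening small groups of correlated variables and then cleaning follows Jin, Zhang and Zhang (2014).

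Throughout, $\int$ is the average over $[-\pi,\pi]$, and spectral densities are normalized so that unit white noise has density one. The short-memory component is only required to be smooth.

\medskip
{\bf Assumption 1:} The spectral density of $\nu_t$ is $e^{g}$, where $g(\lambda)=b_0+2\sum_{h\ge1}b_h\cos h\lambda$ and $|b_0|+\sum_{h\ge1}h^\beta|b_h|\le L$ for fixed $\beta>1$ and $L>0$.
\medskip

A stationary and invertible ARMA process satisfies this for every $\beta$, with a suitable $L$.

Section 2 gives the analytic and arithmetic properties of Model \eqref{model}. Section 3 defines the estimators and states the main results, Theorems 1--3. Examples are discussed in Section 4 and conclusions are drawn in Section 5.

\section{Model properties}

The spectral density of $X_t$ is $f=e^\theta$, where
\[
\theta=g+\sum_{s\le S}d_s\ell_s,\qquad
\ell_s(\lambda)=-2\log|1-e^{is\lambda}|=2\sum_{j\ge1}\frac{\cos js\lambda}{j}.
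\]

{\bf Assumption 2:} $|\cS|\le k$, and the positive and negative parts of the parameters satisfy $\sum_s d_s^+\le d_*$ and $\sum_s d_s^-\le d_*$ for a fixed $d_*\in(0,1/2)$.
\medskip

For two periods this is the condition of Proposition 1 in Reisen et al.\ (2010), with a margin. Let $\Theta$ be the set of $\theta$ allowed by Assumptions 1 and 2, and $\Theta^+$ the convex set obtained by dropping the bound on $|\cS|$. Constants $C$ never depend on $n,k,S$ or $\theta$. The letter $p$ denotes a prime, $\mu$ is the M\"obius function and $\zeta(2)=\pi^2/6$. Write $\av{u}{U}$ for the average of $u$ over an interval $U$, and $u[h]=\int u\cos h\lambda$. Define a triangular matrix $A$ and its inverse by
\[
(Ax)_h=\sum_{s\mid h}\frac sh\,x_s,\qquad (A^{-1}y)_s=\sum_{t\mid s}\mu(s/t)\,\frac ts\,y_t .
\]

\begin{prop}
Let $\theta\in\Theta^+$, and fix $q>1$ with $qd_*<1/2$.
\begin{itemize}
\item[(a)] For every interval $U$, $\av{\exp\{\pm q(\theta-\av{\theta}{U})\}}{U}\le C$. In particular, $f$ and $1/f$ are integrable.
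\item[(b)] The cepstral coefficients $c_h=\theta[h]$ satisfy $c_h=b_h+(Ad)_h$ for $h\ge1$.
\end{itemize}
\end{prop}

\begin{proof}
For every $U$ one has $\ell_1-\av{\ell_1}{U}\ge-C$ on $U$, and $\av{\exp\{qd_*(\ell_1-\av{\ell_1}{U})\}}{U}\le C$. For $|U|\ge1$ this follows from periodicity. For $|U|<1$, after a shift by a multiple of $2\pi$, $\ell_1$ differs on $U$ from $-2\log|\lambda|$ by a bounded function, and both claims follow by direct integration. By dilation they hold for every $\ell_s$ with the same constant. Hence
\[
\pm(\theta-\av{\theta}{U})\le C+\sum_sd_s^\pm(\ell_s-\av{\ell_s}{U})\quad\text{on }U,
\]
and (a) follows from the convexity of the exponential, with weights $d_s^\pm/d_*$. Part (b) is read off the Fourier series of $\ell_s$.
\end{proof}

Part (a) says that $f^q$ is an $A_2$ weight in the sense of Muckenhoupt (1972), uniformly in the periods.

The overlap between two periods is measured by $\rho(s,t)=st/\gcd(s,t)^2$. It satisfies $\rho(s,t')\le\rho(s,t)\rho(t,t')$. For given $s$, at most $R^2$ integers $t$ have $\rho(s,t)\le R$, and they lie in $[s/R,sR]$. Put
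\[
\Gamma=A^\top A,\quad \Sigma=A^{-1}A^{-\top},\quad \cE(x)=\|Ax\|_2^2,\quad \|x\|_\Sigma=\|A^{-\top}x\|_2,\quad \sigma^2=15/\pi^2 .
\]
The quantity $\cE(x)$ is the Fisher information per observation in the direction $x$. Up to a constant, $\Gamma$ is the matrix of G\'al (1949); see also Lindqvist and Seip (1998). The constants in the main theorems come from (b) and (c) below.

\begin{prop}
Let $x\neq0$ have finite support.
\begin{itemize}
\item[(a)] $\Gamma_{st}=\zeta(2)/\rho(s,t)$, $\ |\Sigma_{st}|\le(AA^\top)_{st}\le\zeta(2)/\rho(s,t)$, and $\Sigma_{ss}=\prod_{p\mid s}(1+p^{-2})<\sigma^2$.
\item[(b)] $\cE(x)\ge(\pi^2/15)\,x_s^2$ for every $s$. Conversely, there are integers $Q$ and vectors $x$, supported on the divisors of $Q^2$, with $x_Q=1$, all other entries of modulus at most $2/5$, and $\cE(x)$ arbitrarily close to $\pi^2/15$.
\item[(c)] If every nonzero entry of $x$ has modulus at least one, then $\cE(x)\ge\pi^2/6$.
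\end{itemize}
\end{prop}

\begin{proof}
(a) Sum $st/h^2$ over the common multiples $h$ of $s$ and $t$, and $h^2/(st)$ over their common divisors. Also $\prod_p(1+p^{-2})=\zeta(2)/\zeta(4)=\sigma^2$.

(b) Since $x=A^{-1}(Ax)$, the Cauchy--Schwarz inequality gives $x_s^2\le\Sigma_{ss}\cE(x)$. For the converse, let $Q$ be the product of the primes up to some bound. For $s\mid Q^2$ let $x_s=\prod_{p\mid Q}x_{s,p}$, where $x_{s,p}=1$ if the exponent of $p$ in $s$ is $1$, and $x_{s,p}=-p/(p^2+1)$ if it is $0$ or $2$. As $1/\rho$ is a product over primes,
\[
\cE(x)=\zeta(2)\prod_{p\mid Q}\frac{p^2-1}{p^2+1}\longrightarrow\frac{\zeta(4)}{\zeta(2)}=\frac{\pi^2}{15}.
\]

(c) Let $y=Ax$ and let $s$ be the smallest point of the support. Suppose the support contains a non-multiple of $s$. The smallest such point $t$ has no proper divisor in the support, so $y_s=x_s$, $y_t=x_t$ and $\cE(x)\ge2$.

Otherwise, dividing all indices by $s$, it may be assumed that $s=1$ and $x_1=a\ge1$. If the support lies in $\{1,2\}$, then $\cE(x)=\zeta(2)(x_1^2+x_1x_2+x_2^2)\ge\zeta(2)$. If not, let $t$ be its smallest point above $2$. Note that $|y_2|=|a/2+x_2|\ge1-a/2$, whether or not $x_2=0$. For odd $t$, $y_t=x_t+a/t$, so
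\[
\cE(x)\ge a^2+(1-a/2)_+^2+(1-a/3)_+^2\ge61/36>\zeta(2).
\]
For even $t$, $y_t=x_t+2y_2/t$, so $\cE(x)\ge1+y_2^2+(1-|y_2|/2)_+^2\ge9/5>\zeta(2)$.
\end{proof}

\section{Seasonal period and fractional parameter estimators}

Let $X_1,\dots,X_n$ be observed. The bounds $k\ge1$ and $S$ may depend on $n$.

\medskip
{\bf Assumption 3:} For fixed $\alpha>1/(2\beta)$ and $\alpha'>0$, and with $S_0=kn^\alpha$,
\[
S_0\le\sqrt n,\qquad S_0/S\to0,\qquad kS\le n^{1-\alpha'}.
\]

The last condition keeps the number of spectral singularities below the sample size. Short periods are partly confounded with short memory, and this is allowed for by the weights
\[
w_s=1+S_0/s .
\]
They tend to one for all but a vanishing fraction of the candidate periods.

\subsection{The cepstral estimator}

Let $I(\lambda)=n^{-1}|\sum_{t=1}^nX_te^{it\lambda}|^2$ be the periodogram, $D_n(\lambda)=\sum_{t=1}^ne^{it\lambda}$ and $F_n=|D_n|^2/n$. Write $\bar u$ for the convolution of $u$ with $F_n$, so that $\bar u[h]=(1-|h|/n)_+u[h]$ and $\mathbb EI=\bar f$. Define
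\[
\Delta(\theta)=\log\overline{e^\theta}-\bar\theta,\qquad \|u\|_W=\sum_{h\in\mathbb Z}|u[h]| .
\]
The function $\Delta(\theta)$ measures the leakage in the periodogram. For a vector $d'$, $\Delta(d')$ stands for $\Delta(\sum d'_s\ell_s)$.

Fix $\iota>0$ with $5\iota\le\alpha'$ and $\beta(\alpha-5\iota)>1/2+\iota$, and put $H=\lfloor n^{\alpha-5\iota}\rfloor$. For large $n$,
\begin{equation}\label{sizes}
\sum_{h>H}|b_h|\le n^{-1/2-\iota},\qquad Hk\le n^{-5\iota}S_0\le n^{1/2-5\iota},\qquad kS\le n^{1-5\iota}.
\end{equation}
The estimator alternates between two operations.

\medskip
{\it Fitting.} The inputs are a vector $d'$, a cosine polynomial $u_0$ and a radius $r$. Let $\hat u$ minimize the convex criterion
\[
\mathcal L(u)=\int\big\{u+Ie^{-u-\Delta(d')}\big\}
\]
over cosine polynomials of degree less than $n$ with $\|u-u_0\|_W\le r$. The output is
\[
y_h=\frac1{1-h/n}\int\big\{\hat u+Ie^{-\hat u-\Delta(d')}-1\big\}\cos h\lambda,\qquad0\le h\le n/2 .
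\]

{\it Inversion.} Given $y$, put $\tilde y_t=y_t$ for $t>H$. For $1\le t\le H$, let $\tilde y_t$ be the median of $p\,y_{tp}$ over the $2k+1$ smallest primes $p>H/t$. The output is $\mathcal D(y)=A^{-1}\tilde y$. The medians replace the first $H$ coefficients, which are contaminated by short memory.
\medskip

Let $i_*=\lceil1/\iota\rceil$, $\varepsilon_i=\max\{n^{-3i\iota},n^{-1/2+\iota}\}$ and $d^{(0)}=0$.
\begin{enumerate}
\item For $i=1,\dots,i_*$, fit with inputs $(d^{(i-1)},0,\log^2n)$ to obtain $y^{(i)}$. For $s\le S$, let $d^{(i)}_s$ be $\mathcal D(y^{(i)})_s$ soft-thresholded at the level $n^\iota\varepsilon_i(1+Hk/s)$. If $d^{(i)}$ violates Assumption 2, replace it by $0$.
\item Let $u_0[h]=(1-h/n)y_h^{(i_*)}$ for $0\le h\le H$, and $u_0[h]=(1-h/n)_+(Ad^{(i_*)})_h$ for $h>H$. Fit with inputs $(d^{(i_*)},u_0,n^{-2\iota})$ to obtain $y$, and set $\hat d=\mathcal D(y)$.
\end{enumerate}

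\subsection{Selection of the periods}

Let $J=\lceil\log\log n\rceil$, $\gamma=(\log n)^{1/4}$ and $N(s)=\{t:\rho(s,t)\le J\}$. For a vector $z$ define
\[
|z|_s=\max\big\{x^\top z:\ x\text{ supported in }N(s),\ \|x\|_\Sigma\le1\big\}.
\]
Thus $|z|_s^2$ is the chi-square form of $(z_t)_{t\in N(s)}$ for the corresponding block of $\Sigma$. Put $\lambda_s(m)=(\sigma\sqrt{2\log m}+\gamma w_s)/\sqrt n$. The candidate periods and the selected periods are
\[
\cC=\big\{s\le S:\sqrt n\,|\hat d|_s>\sqrt{2\log S}+\gamma w_s\big\},\qquad
\hat\cS=\big\{s\in\cC:|\hat d_s|>\lambda_s(|\cC|)\big\}.
\]
Let $\Theta(\tau)$ be the set of $\theta\in\Theta$ with $|d_s|\ge\tau w_s$ for all $s\in\cS$, and let
\[
\tau_n(m)=\frac1{\pi\sqrt n}\max\Big\{\sqrt{12\log S}+\sqrt{12\log m},\ \sqrt{120\log m}\Big\}.
\]
In the three theorems, Assumptions 1, 2 and 3 hold, $\delta\in(0,1)$ is fixed and $n\to\infty$.

\begin{theorem}[Selection]\leavevmode
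\begin{itemize}
\item[(a)] $P_\theta(\hat\cS=\cS)\to1$, uniformly over $1\le m\le k$ and $\theta\in\Theta((1+\delta)\tau_n(m))$ with $|\cS|\le m$.
\item[(b)] For every selection rule $\tilde\cS$, the supremum of $P_\theta(\tilde\cS\ne\cS)$ over $\Theta((1-\delta)\tau_n(k))$ tends to one.
\end{itemize}
\end{theorem}

The rule $\hat\cS$ uses neither $m$ nor $\delta$, so it adapts to the actual number of periods.

\begin{theorem}[Detection]
Consider the null hypothesis $d=0$, with $g$ unknown, against the alternative $\theta\in\Theta(\tau)$, $d\ne0$.
\begin{itemize}
\item[(a)] If $\tau=(1+\delta)\sqrt{12\log S}/(\pi\sqrt n)$, both error probabilities of the test that rejects when $\cC\ne\emptyset$ tend to zero uniformly.
\item[(b)] If $\tau=(1-\delta)\sqrt{12\log S}/(\pi\sqrt n)$, the two maximal error probabilities of any test add up to at least $1-o(1)$.
\end{itemize}
\end{theorem}

The last theorem needs no lower bound on the nonzero parameters. Take the interval $\hat d_s\pm\lambda_s(k)$, and extend it just enough to contain $0$ if $|\hat d_s|\le\lambda_s(S)$. Let $d^*_s$ be the midpoint of the resulting interval, and put
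\[
\varrho_n=\sqrt{\frac{15}{2\pi^2n}}\,\Big(\sqrt{\log S}+\sqrt{\log k}\Big).
\]

\begin{theorem}[Estimation]\leavevmode
\begin{itemize}
\item[(a)] Uniformly over $\theta\in\Theta$ and $S_0\le s\le S$,
\[
\sqrt n\,(\hat d_s-d_s)\prod_{p\mid s}(1+p^{-2})^{-1/2}\stackrel{d}{\to}N(0,1).
\]
\item[(b)] $P_\theta\{\max_{s\le S}|d_s^*-d_s|/w_s\le(1+\delta)\varrho_n\}\to1$ uniformly over $\Theta$.
\item[(c)] If $k\to\infty$, then $\sup_{\Theta}P_\theta\{\max_{s\le S}|\tilde d_s-d_s|/w_s>(1-\delta)\varrho_n\}\to1$ for every estimator $\tilde d$.
\end{itemize}
\end{theorem}

The lower bounds use only $g=0$ and periods of order $S$. Hence, at those periods, ignorance of the short-memory component costs nothing to first order. The theorems are proved in Appendix A.

\section{Examples}

\subsection{Few periods}
Let $k$ be bounded and let $\nu_t$ be an ARMA process of unknown order. Then $\alpha$ may be arbitrarily small and $S$ may be as large as $n^{1-\alpha'}/k$. Every fixed model is selected consistently. An example is the model with periods $4$ and $12$ and parameters $0.1$ and $0.3$ simulated by Reisen et al.\ (2010).

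For long periods the thresholds for detection and selection coincide. Both equal $\sqrt{2\log S}$ times $\sqrt{6/(\pi^2n)}$, the parametric standard error of a single memory parameter. For ten years of hourly data and $S=1000$, this leading term is about $0.010$.

\subsection{Periods that mask one another}
The parameters $d_s=a$, $d_{2s}=-a$ carry the information $\pi^2a^2/6$, no more than $d_s=a$ alone. This is why the rule screens the whole set $N(s)$. By Proposition 2(c), no group of parameters of modulus at least $a$ carries less information, so cancellation does not raise the detection threshold.

Deciding whether one particular period belongs to a group that has already been detected is a different matter. The other parameters of the group can compensate for it, and by Proposition 2(b) the information can drop to $\pi^2a^2/15$. About $k$ such decisions must all be correct, which produces the term $\sqrt{120\log k}$. This term dominates when
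\[
\log k/\log S>(\sqrt{10}-1)^{-2}\approx0.214 .
\]
Both regimes occur under Assumption 3. For instance, it allows $S\asymp\sqrt n$ and $k\asymp S^\kappa$ for any $\kappa<1-2\alpha$.

\subsection{Short periods}
Some weighting of short periods is unavoidable. Let $s\le n^{\alpha_0}$ with $\alpha_0<1/(2\beta)$. Take $d_s=n^{-1/2}\log n$, which is far above $\tau_n(k)$, and $g=-2d_s\sum_{j\le\log^3n}j^{-1}\cos js\lambda$. Then Assumption 1 holds for large $n$, and $n\int(f-1)^2\to0$. The covariance matrix therefore approaches the identity in Hilbert--Schmidt norm, and the series cannot be told from white noise. So the exponent $1/(2\beta)$ in Assumption 3 cannot be lowered.

\section{Conclusions}
The periods of a multiple seasonal long-memory process can be learned from the data without a model for its short memory. Exact first-order limits were found for detecting the periods, for selecting them and for estimating their parameters, and all are attained by rules built on one cepstral estimator. The results are asymptotic and Gaussian. The tuning sequences were chosen for the proofs, and no finite sample study was made. The weights $w_s$ are sufficient for short periods but are not claimed to be the smallest possible. Periods proportional to $n$ are not covered.

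\section*{APPENDIX A}

All bounds are uniform in $\theta$ and hold for large $n$. The notation $a\lesssim b$ means $a\le n^{o(1)}b$. Let $T(\psi)$ be the $n\times n$ Toeplitz matrix with entries $\psi[t-t']$, so that $\|T(\psi)\|_{\HS}\le\sqrt n\|\psi\|_2$. Put
\[
V=I/\bar f,\qquad\xi(\psi)=\int\psi\,(V-1),\qquad\xi_h=\xi(\cos h\lambda).
\]
For independent standard normal $Z_i$ and real $\kappa_i$, the cumulant generating function of $\sum\kappa_i(Z_i^2-1)$ at $t$ is at most $t^2\|\kappa\|_2^2/(1-2|t|\|\kappa\|_\infty)$. As in Laurent and Massart (2000), this gives
\begin{equation}\label{chaos}
P\Big\{\Big|\sum\kappa_i(Z_i^2-1)\Big|>2\|\kappa\|_2\sqrt v+2\|\kappa\|_\infty v\Big\}\le2e^{-v}.
\end{equation}

\subsection*{The periodogram}

Define
\[
\Omega_\theta(u)=\iint F_n(\lambda-\omega)\frac{f(\omega)}{\bar f(\lambda)}\,|u(\omega)-u(\lambda)| .
\]

\begin{lemma}
Let $\theta,\theta'\in\Theta^+$ have memory parameters $d,d'$.
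\begin{itemize}
\item[(a)] $0\le\Delta(\theta)\le C$ and $1/\bar f\le Cn$.
\item[(b)] $\Omega_\theta(\ell_s)\le Cs\,n^{-1}\log^2n$, and $\Omega_\theta(u)\le Cn^{-1}\log n$ if $u$ is periodic and $1$-Lipschitz.
\item[(c)] $\|\Delta(\theta)-\Delta(\theta')\|_1\le Cn^{-1}\log^2n\,\big(1+\sum_ss|d_s-d'_s|\big)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $z$ range over the $O(\log n)$ numbers $2\pi2^{-j}$ in $[1/n,2\pi]$. For $|\lambda|\le\pi$,
\begin{equation}\label{dyadic}
|D_n(\lambda)|\le C\sum_z\frac{1\{|\lambda|\le z\}}{z},\qquad F_n(\lambda)\le C\sum_z\frac{1\{|\lambda|\le z\}}{nz^2}.
\end{equation}
Also $F_n\ge n/C$ on $[-1/n,1/n]$. By Jensen's inequality, $\bar f(\lambda)^{-q}\le C\av{f^{-q}}{[\lambda-1/n,\lambda+1/n]}$. With Proposition 1(a), this gives $1/\bar f\le Cn$ and
\begin{equation}\label{twoweight}
\av{f^q}{3U}\,\av{\bar f^{-q}}{U}\le C\qquad\text{for }|U|\ge1/n,
\end{equation}
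where $3U$ is the concentric interval of triple length.

(a) Fix $\lambda$ and let $\theta_z$ be the average of $\theta$ over $[\lambda-z,\lambda+z]$. Jensen's inequality and Proposition 1(a) give $\exp\{q|\theta_{1/n}-\theta_z|\}\le Cnz$. By \eqref{dyadic},
\[
\overline{e^{\pm\theta}}(\lambda)\le C\sum_z(nz)^{-1}e^{\pm\theta_z}\le Ce^{\pm\theta_{1/n}}\sum_z(nz)^{-1+1/q}\le Ce^{\pm\theta_{1/n}}.
\]
Hence, by Jensen's inequality again, $1\le\bar fe^{-\bar\theta}\le\overline{e^\theta}\;\overline{e^{-\theta}}\le C$.

(b) For each $z$, cut $[-\pi,\pi]$ into intervals $U$ of length $z$. Let $\mathrm{osc}(u,U)$ be the normalized $L^{q/(q-1)}$ norm of $u(\omega)-u(\lambda)$ on $3U\times3U$. By \eqref{dyadic}, H\"older's inequality on $U\times3U$ and \eqref{twoweight},
\[
\Omega_\theta(u)\le\frac Cn\sum_z\sum_U\mathrm{osc}(u,U).
\]
For $1$-Lipschitz $u$ the inner sum is bounded. For $u=\ell_s$ every term is bounded, by Proposition 1(a) applied to $d_*\ell_s$. Moreover, $|\ell_s'|$ is at most $2$ divided by the distance to the nearest of the $s$ singularities. An interval at distance $jz$ from them, $j\ge2$, thus contributes at most $C/j$. So the inner sum is at most $Cs\log n$.

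(c) Let $u=\theta-\theta'$, $\theta_t=\theta'+tu\in\Theta^+$ and $f_t=e^{\theta_t}$, for $0\le t\le1$. Then
\[
\frac{\partial}{\partial t}\Delta(\theta_t)(\lambda)=\int F_n(\lambda-\omega)\Big\{\frac{f_t(\omega)}{\bar f_t(\lambda)}-1\Big\}\{u(\omega)-u(\lambda)\},
\]
with integration in $\omega$; the term $u(\lambda)$ contributes zero. The $L^1$ norm is at most $\Omega_{\theta_t}(u)+\Omega_0(u)$. Apply (b), noting that the short-memory part of $u$ is $4L$-Lipschitz.
\end{proof}

\begin{lemma}
For bounded, real and even $\psi$, $n\xi(\psi)$ is distributed as $\sum\kappa_i(Z_i^2-1)$, where
\[
\|\kappa\|_\infty\le C\|\psi\|_\infty\log^2n,\qquad\big|\,\|\kappa\|_2-\|T(\psi)\|_{\HS}\big|\le C\|\psi\|_\infty\sqrt S\log^2n .
\]
Consequently, for $v\le\log^2n$,
\begin{equation}\label{dev}
P_\theta\big\{\sqrt n\,|\xi(\psi)|>2\|\psi\|_2\sqrt v+n^{-2\iota}\|\psi\|_\infty\big\}\le2e^{-v}.
\end{equation}
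For a suitable $C$, the event
\[
\mathcal A=\Big\{\max_{0\le h\le2n}|\xi_h|\le C\sqrt{\log n/n},\ \ \sup_\lambda V(\lambda)\le C\log n\Big\}
\]
has probability tending to one.
\end{lemma}

\begin{proof}
Let $\Pi$ and $K$ be the operators on $L^2$ with kernels $D_n(\lambda-\omega)$ and $D_n(\lambda-\omega)\sqrt{\chi}$, where $\chi=f(\omega)/\bar f(\lambda)$. Then $\Pi$ is a projection and $K=\bar f^{-1/2}\Pi f^{1/2}$. Since $n\int\psi V=X^\top T(\psi/\bar f)X$, the $\kappa_i$ are the eigenvalues of $T(f)T(\psi/\bar f)$. Apart from zeros, they are those of $K^*\psi K$.

By \eqref{dyadic}, the kernel of $K$ is dominated by
\[
C\sum_z\sum_Uz^{-1}\,1_U(\lambda)\bar f(\lambda)^{-1/2}\,1_{3U}(\omega)f(\omega)^{1/2}.
\]
Each term has rank one and bounded norm, by \eqref{twoweight}. For fixed $z$ the intervals have bounded overlap. Hence $\|K\|\le C\log n$, which gives the bound on $\|\kappa\|_\infty$.

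Next, $(\sqrt\chi-1)^2\le(\chi-1)\log\chi$, and $F_n(\lambda-\omega)(\chi-1)$ integrates to zero in $\omega$. By Lemma 1(b),
\[
\|K-\Pi\|_{\HS}^2\le n\iint F_n(\lambda-\omega)(\chi-1)\{\theta(\omega)-\theta(\lambda)\}\le n\{\Omega_\theta(\theta)+\Omega_0(\theta)\}\le CS\log^2n .
\]
The bound on $\|\kappa\|_2$ follows, because $\|\Pi\psi\Pi\|_{\HS}=\|T(\psi)\|_{\HS}$ and
\[
\|K^*\psi K-\Pi\psi\Pi\|_{\HS}\le\|\psi\|_\infty(\|K\|+1)\|K-\Pi\|_{\HS}.
\]
Now \eqref{chaos} and \eqref{sizes} give \eqref{dev}, and a union bound controls $\max_h|\xi_h|$.

Each $V(\lambda)$ is a nonnegative Gaussian quadratic form with mean one, so $\mathbb Ee^{V(\lambda)/4}\le\sqrt2$. The event $\|X\|_2\le n$ has probability tending to one. On it, $V$ is Lipschitz with constant $n^C$, since $I$ and $\bar f$ are trigonometric polynomials and $1/\bar f\le Cn$. A union bound over a grid of mesh $n^{-C}$ controls $\sup V$.
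\end{proof}

\subsection*{Expansion of the estimator}

\begin{lemma}
On $\mathcal A$, if $d'$ satisfies Assumption 2 and $\|\bar\theta-u_0\|_W\le r$, the output of the fit satisfies
\[
\max_{0\le h\le n/2}\big|(1-h/n)(y_h-c_h)-\xi_h\big|\lesssim\frac r{\sqrt n}+\frac1n\Big(1+\sum_ss|d_s-d_s'|\Big).
\]
The inputs may depend on the data.
\end{lemma}

\begin{proof}
Let $u=\bar\theta-\hat u$, $\Lambda=\Delta(\theta)-\Delta(d')$ and $\phi(x)=e^x-1-x\ge0$. Then $\|u\|_W\le2r$ and $Ie^{-\hat u-\Delta(d')}=Ve^{u+\Lambda}$. Therefore
\begin{equation}\label{identity}
\hat u+Ie^{-\hat u-\Delta(d')}-1=\bar\theta+(V-1)+(V-1)u+V\Lambda+V\phi(u+\Lambda).
\end{equation}
The same identity holds with $\bar\theta$ in place of $\hat u$, and then $u=0$. Since $\bar\theta$ is feasible, $\mathcal L(\hat u)\le\mathcal L(\bar\theta)$. Integrating both identities gives
\[
\int V\phi(u+\Lambda)\le\int V\phi(\Lambda)-\xi(u)\le C\log n\,\|\Lambda\|_1+|\xi(u)|,
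\]
because $\Lambda$ is bounded by Lemma 1(a). On $\mathcal A$, $|\xi(u\cos h\lambda)|\le Cr\sqrt{\log n/n}$ for $0\le h\le n/2$. Multiply \eqref{identity} by $\cos h\lambda$, integrate, and apply Lemma 1(c).
\end{proof}

\begin{lemma}
Let $\eta=A^{-1}(\xi_h)_{h\ge1}$. On $\mathcal A$, for all $s\le JS$,
\[
|\hat d_s-d_s-\eta_s|\le n^{-1/2-\iota/2}\,w_s .
\]
\end{lemma}

\begin{proof}
{\it The inversion.} Suppose that $|y_h-c_h|\le\varepsilon$ for $h\le S$, where $\varepsilon\ge n^{-1/2}$. Let $t\le H$. By Chebyshev's bound on the primes, those used for $\tilde y_t$ satisfy $H<tp\le CHk\log n\le S$.

One has $p(Ad)_{tp}=(Ad)_t$, unless some $s\in\cS$ divides $tp$ but not $t$. In that case $p=s/\gcd(s,t)$. So at most $k$ of the $2k+1$ primes are exceptional. For the others, $|p\,y_{tp}-(Ad)_t|\le2p\varepsilon$ by \eqref{sizes}. Hence
\begin{equation}\label{median}
t\,|\tilde y_t-(Ad)_t|\le C\varepsilon Hk\log n,\qquad t\le H.
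\end{equation}
An integer $s\le n$ has $n^{o(1)}$ divisors. It follows that
\begin{equation}\label{inv}
|\mathcal D(y)_s-d_s|\lesssim\varepsilon(1+Hk/s),\qquad s\le S .
\end{equation}

{\it The iteration.} The claim is that $\max_h|y_h^{(i)}-c_h|\le\varepsilon_i$ for $i\le i_*$. Since $\|\bar\theta\|_W\le C\log n$, Lemma 3 applies with $u_0=0$ and $r=\log^2n$. For $i=1$ the error is $\lesssim n^{-1/2}+S/n$, which proves the claim.

Suppose it holds for $i$. By \eqref{inv}, the error of $\mathcal D(y^{(i)})_s$ is below the threshold. So $d_s^{(i)}$ lies between $0$ and $d_s$, the vector $d^{(i)}$ satisfies Assumption 2, and
\begin{equation}\label{soft}
|d_s-d_s^{(i)}|\le2n^\iota\varepsilon_i(1+Hk/s)\,1\{s\in\cS\},\qquad
\frac1n\sum_ss|d_s-d^{(i)}_s|\le4n^{-4\iota}\varepsilon_i .
\end{equation}
By Lemma 3 the next error is $\lesssim n^{-1/2}+n^{-4\iota}\varepsilon_i$, and hence at most $\varepsilon_{i+1}$.

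{\it The last fit.} Here $\varepsilon_{i_*}=n^{-1/2+\iota}$. By \eqref{sizes} and \eqref{soft},
\[
\|\bar\theta-u_0\|_W\le(2H+1)\varepsilon_{i_*}+2\sum_{h>H}|b_h|+C\log n\,\|d-d^{(i_*)}\|_1\lesssim n^\iota\varepsilon_{i_*}Hk\le n^{-3\iota}.
\]
So Lemma 3 applies with $r=n^{-2\iota}$. Since $JS/n\lesssim n^{-5\iota}$, it gives
\[
y_h=c_h+\xi_h+O(n^{-1/2-\iota}),\qquad h\le JS .
\]
Finally, $\hat d_s-d_s-\eta_s=\sum_{t\mid s}\mu(s/t)(t/s)\{\tilde y_t-(Ad)_t-\xi_t\}$. The divisors $t>H$ contribute $\lesssim n^{-1/2-\iota}$. By \eqref{median} with $\varepsilon=C\sqrt{\log n/n}$, the others contribute $\lesssim n^{-1/2}Hk/s\le n^{-1/2-5\iota}S_0/s$.
\end{proof}

\subsection*{Upper bounds}

The next lemma is a local form of Proposition 2(c).

\begin{lemma}
Suppose that $d_s\ne0$, and that $|d_t|\ge\tau$ for all $t\in\cS\cap N(s)$. Then $|d|_s\ge(1-o(1))\sqrt{\zeta(2)}\,\tau$ as $J\to\infty$, uniformly in $s$ and $d$.
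\end{lemma}

\begin{proof}
Let $R=J^{1/30}$. Join $t,t'\in\cS$ when $\rho(t,t')\le R$, and let $E$ be the component of $s$.

Suppose $|E|\ge30$. Take a connected subset of $30$ points that contains $s$; it lies in $N(s)$. Let $x$ be the sign of $d$ on this subset and zero elsewhere. The $i$th nearest integer to any $t$ has $\rho\ge\sqrt i$. So the rows of $|\Sigma|$ on the subset have sums at most $2\zeta(2)\sqrt{30}$, and
\[
|d|_s^2\ge\frac{(30\tau)^2}{30\cdot2\zeta(2)\sqrt{30}}=\frac{\sqrt{30}}{2\zeta(2)}\,\tau^2>\zeta(2)\tau^2 .
\]

Suppose $|E|<30$. Let $E^+$ be the set of integers $t'$ with $\rho(t,t')\le R$ for some $t\in E$. Then $E^+\subset N(s)$ and $E^+\cap\cS=E$. Let $d'$ be the restriction of $d$ to $E$, and $x$ the restriction of $\Gamma d'$ to $E^+$. Then $x^\top d=\cE(d')$.

Since $(Ad')_h=O(1/h)$, M\"obius inversion gives $A^{-\top}\Gamma d'=Ad'$, with absolutely convergent sums. Hence
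\[
\|x\|_\Sigma\le\cE(d')^{1/2}+\sum_{t\in E}|d_t|\,\|z^{(t)}\|_\Sigma,
\]
where $z^{(t)}$ is the $t$th column of $\Gamma$ restricted to the complement of $E^+$. By Proposition 2(a,b), $|d_t|\le\sigma\cE(d')^{1/2}$ and
\[
\|z^{(t)}\|_\Sigma^2\le\zeta(2)^3\sum_{t_1,t_2:\ \rho(t,t_1)>R}\frac1{\rho(t,t_1)\rho(t_1,t_2)\rho(t_2,t)} .
\]
Enlarge the sum by letting $t_1/t$ and $t_2/t$ range over all positive rationals, so that it no longer depends on $t$. Without the restriction it equals
\[
\prod_p\sum_{i,j\in\mathbb Z}p^{-|i|-|j|-|i-j|}=\prod_p\{1+O(p^{-2})\}<\infty .
\]
The restricted sum therefore tends to zero as $R\to\infty$. Thus $|d|_s\ge(1-o(1))\cE(d')^{1/2}$, and Proposition 2(c) completes the proof.
\end{proof}

{\bf Proof of Theorem 1(a):} Write $\hat d=d+\eta+e$. Let $x$ be supported in $N(s)$, $s\le S$, with $\|x\|_\Sigma=1$. From $x=A^\top(A^{-\top}x)$ it follows that $|x_t|\le\sqrt{\zeta(2)}$. Also $w_s/J\le w_t\le Jw_s$ for $t\in N(s)$. So Lemma 4 gives $\sqrt n\,|e|_s=o(w_s)$ on $\mathcal A$.

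Moreover, $x^\top\eta=\xi(\psi)$ with $\psi=\sum_t(A^{-\top}x)_t\cos t\lambda$. Here $\|\psi\|_2^2=1/2$ and $\|\psi\|_\infty\le CJ^2\log n$. By \eqref{dev},
\begin{equation}\label{dev2}
P_\theta\big\{\sqrt n\,|x^\top\eta|>\sqrt{2v}+1\big\}\le2e^{-v},\qquad v\le\log^2n .
\end{equation}

{\it Candidates lie near true periods.} For each $s$, the unit sphere of such $x$ has a $(1/\log n)$-net with at most $(3\log n)^{J^2}$ points. Apply \eqref{dev2} on all these nets with $v=\log S+\sqrt{\log n}$. Since $\log S\asymp\log n$, with probability tending to one,
\[
\max_{s\le S}\sqrt n\,|\eta|_s\le\sqrt{2\log S}+C .
\]
Then $\cC\subset\mathcal N:=\bigcup_{s\in\cS}N(s)$. This settles the case $\cS=\emptyset$. Otherwise, as $\tau_n$ is increasing, it may be assumed that $m=|\cS|$.

{\it True periods are candidates.} Let $\tau=(1+\delta)\tau_n(m)$ and $w_s'=\max\{1,w_s/J\}$. For each $s\in\cS$, Lemma 5 gives a nonrandom $x$ as above with $x^\top d\ge(1-o(1))\sqrt{\zeta(2)}\,\tau w_s'$. Apply \eqref{dev2} to these $m$ vectors with $v=\log(mJ)$. With probability tending to one, for all $s\in\cS$,
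\[
\sqrt n\,|\hat d|_s\ge(1+\delta/2)\big(\sqrt{2\log S}+\sqrt{2\log m}\big)w_s'-\sqrt{2\log m}-o(\gamma w_s).
\]
Since $\gamma w_s\le\gamma Jw_s'=o(w_s'\sqrt{\log S})$, this shows that $\cS\subset\cC$.

{\it The final threshold.} Now $m\le|\cC|\le|\mathcal N|\le mJ^2$, so $\sqrt{2\log|\cC|}=\sqrt{2\log m}+o(\gamma)$. Apply \eqref{dev2} to the single coordinates in the nonrandom set $\mathcal N$, with $v=\log(mJ^3)$. With probability tending to one,
\[
\sqrt n\,|\hat d_s-d_s|\le\sigma\sqrt{2\log m}+o(\gamma w_s),\qquad s\in\mathcal N .
\]
Every $s\in\cC\setminus\cS$ is therefore discarded. Every $s\in\cS$ is kept, because $\sqrt{120\log m}/\pi=2\sigma\sqrt{2\log m}$ and so
\[
\sqrt n\,|d_s|\ge2\sigma\sqrt{2\log m}+\delta w_s\sqrt{\log S}.\qquad\square
\]

{\bf Proof of Theorem 2(a):} The first step above gives $\cC=\emptyset$ under the null hypothesis. Under the alternative, apply the second step to a single $s\in\cS$, with $v=\log J$. The terms $\sqrt{2\log m}$ are then absent. $\square$

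\medskip
{\bf Proof of Theorem 3(a,b):} By Lemma 4 it suffices in (a) to consider $\eta_s=\xi(\psi)$, where $\psi=\sum_{t\mid s}\mu(s/t)(t/s)\cos t\lambda$. Here $\|\psi\|_\infty\le1+\log n$ and $\|T(\psi)\|_{\HS}^2=\tfrac12n\Sigma_{ss}\{1+O(S/n)\}$. By Lemma 2, $n\,\mathrm{Var}(\eta_s)/\Sigma_{ss}\to1$ and $\|\kappa\|_\infty/\|\kappa\|_2\to0$. Lyapunov's theorem gives (a).

For (b), use \eqref{dev2} with $v=\log(SJ)$ and with $v=\log(kJ)$. With probability tending to one, $|\hat d_s-d_s|\le\lambda_s(S)$ for all $s\le S$, and $|\hat d_s-d_s|\le\lambda_s(k)$ for all $s\in\cS$. Then $d_s$ belongs to the interval whose midpoint is $d_s^*$. Its half-length is at most $\{\lambda_s(S)+\lambda_s(k)\}/2=\varrho_n+\gamma w_s/\sqrt n$, and $\gamma/\sqrt n=o(\varrho_n)$. $\square$

\subsection*{Lower bounds}

Proposition 2.1 of Chernozhukov, Chetverikov and Kato (2017) is used in the following form. Consider the normalized sum of $m\ge4$ independent centered vectors in $\mathbb R^N$, $N\ge3$. Suppose that the coordinates of the summands have sub-exponential norm at most $b\ge1$, and that those of the normalized sum have variance one. Then the probability of any rectangle differs by at most $C\{b^6\log^7(mN)/m\}^{1/6}$ from its value for the centered Gaussian vector with the same covariance.

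Fix $x\ne0$ supported in $[1,Q_0]$, not depending on $n$. Let $\cP$ be the set of primes in $(S/(2Q_0),S/Q_0]$. Then $\log|\cP|\sim\log S$ and $k=o(|\cP|)$. For $a\asymp\sqrt{\log n/n}$ put
\[
u_p=\sum_jx_j\ell_{jp},\qquad G=a\sqrt{n\cE(x)} .
\]
The coefficient of $u_p$ at lag $jp$ is $(Ax)_j=O(1/j)$, and its other coefficients vanish. All periods used below have $w_s=1+o(1)$.

\begin{lemma}
Let $\theta=\sum d_s\ell_s$ with $\|d\|_1\le n^{-\alpha/2}$. Under $P_\theta$ there are random variables $Z_p$, $p\in\cP$, such that, uniformly in $p\ne p'$,
\begin{align*}
\log(dP_{\theta\pm au_p}/dP_\theta)&=\pm GZ_p-G^2/2+o_P(\log n),\\
\log(dP_{\theta+au_p-au_{p'}}/dP_\theta)&=G(Z_p-Z_{p'})-G^2+o_P(\log n).
\end{align*}
For every nonrandom nonempty $\cP'\subset\cP$ and nonrandom signs $\epsilon_p$,
\[
\max_{p\in\cP'}\epsilon_pZ_p=\sqrt{2\log|\cP'|}+o_P(\sqrt{\log n}).
\]
The remainders are uniform in $\theta$, $\cP'$ and the signs.
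\end{lemma}

\begin{proof}
The vector $Y=T(f)^{-1/2}X$ is standard normal. Let $(v_j)_{j\le J}$ be the unit vector proportional to $((Ax)_j)_{j\le J}$, and put
\[
Z_p=n^{-1/2}\sum_{j\le J}v_j\sum_{t\bmod n}Y_tY_{t+jp}.
\]
The lags $jp$ are distinct and less than $n/2$. So the $Z_p$ are centered and uncorrelated, with variance one. The discrete Fourier transform writes $(Z_p)$ as a normalized sum over the independent centered periodogram ordinates of $Y$, with coefficients $O(\log J)$. The quoted result allows the $Z_p$ to be replaced by independent standard normal variables, which proves the last claim.

Let $u$ be any of the perturbations in the statement, and let
\[
M=T(f)^{-1/2}\,T\{f(e^u-1)\}\,T(f)^{-1/2},\qquad M'=\Id-(\Id+M)^{-1}.
\]
H\"older's inequality gives $\|T(\psi)\|\le n^{1/r}\|\psi\|_r$ for $r\ge1$. Also $\|\ell_s\|_r\le Cr$, so the exponential series gives $\|f-1\|_r\le Cr\|d\|_1$ whenever $r\|d\|_1$ is small. Likewise $\|e^u-1\|_r\le Cra$ and $\|e^u-1-u\|_r\le Cr^2a^2$. Taking $r\asymp\log n$ for operator norms and $r\le4$ for the Hilbert--Schmidt norm,
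\[
\|T(f)-\Id\|\lesssim n^{-\alpha/2},\qquad\|M\|\lesssim n^{-1/2},\qquad\|M-T(u)\|_{\HS}=o(1).
\]
The log-likelihood ratio is exactly
\[
\tfrac12(Y^\top M'Y-\mathrm{tr}\,M')+\tfrac12\{\mathrm{tr}\,M'-\log\det(\Id+M)\}.
\]
The second term is $-\tfrac14\|T(u)\|_{\HS}^2(1+o(1))$. Since $S=o(n)$ and $\sum_h|u_p[h]u_{p'}[h]|=O(1/(pp'))$, it equals $-G^2/2$ or $-G^2$ in the two cases, up to $o(\log n)$.

In the first term, replace $M'$ by the circulant matrix of $u$, each $u_p$ being truncated to the lags $jp$, $j\le J$. The difference has operator norm $o(1)$. Its squared Hilbert--Schmidt norm is at most $Cna^2(1/J+JS/n)+o(1)=o(\log n)$. By \eqref{chaos} with $v=3\log n$, the replacement changes all the $O(n^2)$ ratios by $o(\log n)$, with probability tending to one. What remains is $\pm G(1+o(1))Z_p$ or $G(1+o(1))(Z_p-Z_{p'})$, and $\max_p|Z_p|=O_P(\sqrt{\log n})$.
\end{proof}

Under a uniform prior on a finite family, maximum likelihood minimizes the probability of choosing the wrong member. Suppose that, with probability tending to one uniformly, some other member has a larger likelihood than the true one. Then every rule has maximal error probability tending to one. This applies to the two families below, where $\cB$ is unknown, $1\le k'\le k$ and $\delta'>0$ is fixed. In both, $\|d\|_1\le Cka\le n^{-\alpha/2}$.

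\begin{itemize}
\item[(F1)] $\theta_\cB=a\sum_{p\in\cB}u_p$, where $\cB\subset\cP$ has $k'$ elements, and $G\le(1-\delta')(\sqrt{2\log S}+\sqrt{2\log k'})$. By Lemma 6, the best exchange of one element of $\cB$ for one outside raises the log-likelihood by
\[
G\big(\sqrt{2\log S}+\sqrt{2\log k'}-G\big)+o_P(\log n).
\]
\item[(F2)] $\theta_\cB=\theta_0+a\sum_{p\in\cB}u_p$, where $\cB$ is any subset of $k'$ given primes of $\cP$, $\theta_0$ has at most $k$ parameters of size $O(a)$, and $G\le2(1-\delta')\sqrt{2\log k'}$. The best addition or deletion of one element raises the log-likelihood by
\[
G\big(\sqrt{2\log k'}-G/2\big)+o_P(\log n).
\]
\end{itemize}
In both cases the main term is positive and of order $\log n$.

\medskip
{\bf Proof of Theorem 1(b):} By passing to subsequences, it may be assumed that the same term attains the maximum in $\tau_n(k)$ for all $n$. Let $a=(1-\delta/2)\tau_n(k)$.

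If it is the first term, use (F1) with $x=(1,0,0,\dots)$ and $k'=k$. Then $\cE(x)=\pi^2/6$ and $G=(1-\delta/2)(\sqrt{2\log S}+\sqrt{2\log k})$.

If it is the second term, then $\log k\asymp\log n$. Take $x$ from Proposition 2(b) with $\cE(x)^{1/2}\le(1+\delta/4)/\sigma$, and let $Q_0=Q^2$ and $k'=\lfloor k/Q^2\rfloor$. For each of the $k'$ given primes $p$, let $\theta_0$ have parameter $2a$ at the periods $jp$ with $j\mid Q^2$, $j\ne Q$. Then $G\le2(1-\delta/4)\sqrt{2\log k}$, so (F2) applies. The period $Qp$ is present exactly when $p\in\cB$.

In both cases there are at most $k$ periods, all nonzero parameters are at least $a$, and $\cS$ determines $\cB$. The families therefore lie in $\Theta((1-\delta)\tau_n(k))$, and the result follows. $\square$

\medskip
{\bf Proof of Theorem 3(c):} Use (F1) with $x$ and $k'=\lfloor k/Q^2\rfloor$ as in the second case above, and $a=2(1-\delta/2)\varrho_n$. Then $G\le(1-\delta/4)(\sqrt{2\log S}+\sqrt{2\log k})$ and $\log k'=\log k+O(1)$. An estimator with errors at most $(1-\delta)\varrho_nw_s$ has errors below $a/2$ at the periods $Qp$, and so identifies $\cB$. $\square$

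\medskip
{\bf Proof of Theorem 2(b):} The truncated second moment method is used (Ingster and Suslina, 2003). Take $x=(1,0,0,\dots)$ and $G=(1-\delta/2)\sqrt{2\log S}$. Let $L_p=dP_{au_p}/dP_0$ and $L_p'=L_p1\{L_p\le|\cP|^{1-\delta/2}\}$.

Lemma 6 at $\theta=au_p$ shows that $\log L_p=G^2/2+o_P(\log n)$ under $P_{au_p}$. Hence $\mathbb E_0L_p'\to1$ uniformly in $p$. Clearly $\mathbb E_0(L_p')^2\le|\cP|^{1-\delta/2}$.

For $p\ne p'$, a Gaussian integral gives $\mathbb E_0L_pL_{p'}=\det(\Id-M_pM_{p'})^{-1/2}$, where $M_p=T(e^{au_p}-1)$. The estimates in the proof of Lemma 6 give $\|M_pM_{p'}\|_{\HS}\to0$ and
\[
|\mathrm{tr}\,M_pM_{p'}|\le Cna^2/(pp')+Cna^3\to0 .
\]
So $\mathbb E_0L'_pL'_{p'}\le1+o(1)$. The average of the $L_p'$ thus tends to one in $L^2(P_0)$, and the average of the $L_p$ tends to one in $L^1(P_0)$. The uniform mixture of the alternatives $P_{au_p}$ therefore approaches $P_0$ in total variation. $\square$

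\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arteche, J. (2020). Exact local Whittle estimation in long memory time series with multiple poles. {\it Econometric Theory} 36.

Arteche, J. and Robinson, P. M. (2000). Semiparametric inference in seasonal and cyclical long memory processes. {\it J. Time Ser. Anal.} 21.

Bloomfield, P. (1973). An exponential model for the spectrum of a scalar time series. {\it Biometrika} 60.

Bogert, B. P., Healy, M. J. R. and Tukey, J. W. (1963). The quefrency alanysis of time series for echoes. In {\it Time Series Analysis} (M. Rosenblatt, ed.). Wiley.

Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018). Variable selection with Hamming loss. {\it Ann. Statist.} 46.

Chan, K.-S. and Tsai, H. (2012). Inference of seasonal long-memory aggregate time series. {\it Bernoulli} 18.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. {\it Ann. Probab.} 45.

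G\'al, I. S. (1949). A theorem concerning Diophantine approximations. {\it Nieuw Arch. Wiskunde} 23.

Genovese, C. R., Jin, J., Wasserman, L. and Yao, Z. (2012). A comparison of the lasso and marginal regression. {\it J. Mach. Learn. Res.} 13.

Giraitis, L., Hidalgo, J. and Robinson, P. M. (2001). Gaussian estimation of parametric spectral density with unknown pole. {\it Ann. Statist.} 29.

Giraitis, L. and Leipus, R. (1995). A generalized fractionally differencing approach in long-memory modeling. {\it Lithuanian Math. J.} 35.

Hidalgo, J. (2005). Semiparametric estimation for stationary processes whose spectra have an unknown pole. {\it Ann. Statist.} 33.

Hurvich, C. M. and Brodsky, J. (2001). Broadband semiparametric estimation of the memory parameter of a long-memory time series using fractional exponential models. {\it J. Time Ser. Anal.} 22.

Ingster, Yu. I. and Suslina, I. A. (2003). {\it Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

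Jin, J., Zhang, C.-H. and Zhang, Q. (2014). Optimality of graphlet screening in high dimensional variable selection. {\it J. Mach. Learn. Res.} 15.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. {\it Ann. Statist.} 28.

Leschinski, C. and Sibbertsen, P. (2019). Model order selection in periodic long memory models. {\it Econometrics and Statistics} 9.

Lindqvist, P. and Seip, K. (1998). Note on some greatest common divisor matrices. {\it Acta Arith.} 84.

Moulines, E. and Soulier, P. (1999). Broadband log-periodogram regression of time series with long-range dependence. {\it Ann. Statist.} 27.

Muckenhoupt, B. (1972). Weighted norm inequalities for the Hardy maximal function. {\it Trans. Amer. Math. Soc.} 165.

Palma, W. and Chan, N. H. (2005). Efficient estimation of seasonal long-range-dependent processes. {\it J. Time Ser. Anal.} 26.

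Porter-Hudak, S. (1990). An application of the seasonal fractionally differenced model to the monetary aggregates. {\it J. Amer. Statist. Assoc.} 85.

Ray, B. K. (1993). Long-range forecasting of IBM product revenues using a seasonal fractionally differenced ARMA model. {\it Int. J. Forecasting} 9.

Reisen, V. A., Palma, W., Arteche, J. and Zamprogno, B. (2010). Seasonal fractional long-memory processes. A semiparametric estimation approach. arXiv:1011.5631.

Sykulski, A. M., Olhede, S. C., Guillaumin, A. P., Lilly, J. M. and Early, J. J. (2019). The debiased Whittle likelihood. {\it Biometrika} 106.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. {\it J. R. Stat. Soc. B} 76.
\par}

\end{document}
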